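# Unconditional semi-convergence of the modified generalized shift-splitting method: a characterization for real two-by-two block systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salkuyeh and Rahimian proved that the modified generalized shift-splitting (MGSS) method is semi-convergent for every block diagonal symmetric positive definite shift, provided that the saddle point matrix has a positive definite (1,1)-block, a zero (2,2)-block and skew-symmetric coupling. We determine all real two-by-two block matrices for which this conclusion holds, the shifts being real. No symmetry, definiteness or rank assumption is made on the blocks. Such a matrix is block triangular, or it becomes positive semidefinite when its second block row is multiplied by a positive number. In both cases we give necessary and sufficient conditions that do not involve the shifts. Simple criteria follow for generalized and asymmetric saddle point problems. For nonsingular matrices, the result characterizes real $H(\alpha)$-stability for partitions into two blocks.

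**Keywords:** Singular saddle point problem, shift-splitting, semi-convergence, $H(\alpha)$-stability.

## 1 Introduction

This paper concerns consistent linear systems
$$
\mathcal A u\equiv\begin{pmatrix}A&B^T\\-C&D\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=b, \tag{1}
$$
where $A\in\mathbb R^{n\times n}$, $B,C\in\mathbb R^{m\times n}$ and $D\in\mathbb R^{m\times m}$ are arbitrary. In particular, $\mathcal A$ may be singular. The standard saddle point problem is the case $C=B$, $D=0$. Generalized problems allow $D\ne0$, and asymmetric problems allow $C\neq B$.

Bai, Yin and Su [1] introduced the shift-splitting method for non-Hermitian positive definite systems. Cao, Du and Niu [3] carried it over to saddle point problems. The generalized shift-splitting (GSS) method uses the shift $\operatorname{diag}(\alpha I,\beta I)$. Its semi-convergence for singular problems was studied by Cao and Miao [4] and by Shen and Shi [12].

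Salkuyeh and Rahimian [11] proposed the MGSS method, whose shift is $\operatorname{diag}(H,Q)$ with symmetric positive definite (SPD) blocks. Their main result is that the method is semi-convergent for all such $H$ and $Q$ when $A$ is positive definite, $C=B$ is rank deficient and $D=0$. Masoudi and Salkuyeh [9], working with a wider family of methods, obtained the same conclusion for positive semidefinite $D$ with $\operatorname{null}(D+D^T)\subseteq\operatorname{null}(D)$. Wu and Salkuyeh [13] treated asymmetric problems with SPD $A$, full rank $B$ and $D=0$. They proved convergence for every scalar shift when $C$ is a positive multiple of $B$. All these conditions are sufficient ones.

A related question has been studied in matrix stability theory. A matrix is $H$-stable if its product with every Hermitian positive definite matrix is stable. Criteria for this property are due to Ostrowski and Schneider [10], Carlson and Schneider [6], and Carlson [5]. Hershkowitz and Mashal [7] introduced $H(\alpha)$-stability, where the multipliers are block diagonal with respect to a partition $\alpha$. They showed that it holds whenever a positive scaling of the block rows makes the matrix positive definite; see also the survey [8]. That condition fails as soon as a diagonal block is zero. We are not aware of an earlier characterization for two blocks of arbitrary sizes.

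Here we find all matrices (1) for which the MGSS method is semi-convergent for every pair of real SPD matrices $H,Q$. Theorem 1 shows that such a matrix is block triangular, or positive semidefinite after a scaling of its second block row. Theorems 2 and 3 give exact criteria in these two cases. The main work is Lemma 6, a classification of certain triples of bilinear forms. As consequences, the condition of [9] is replaced, for the real MGSS method, by a necessary and sufficient one. Also, when $D=0$ and $B,C\ne0$, the proportionality assumed in [13] turns out to be necessary if all matrix shifts are to be allowed. Convergence rates are not considered.

We write $M_s=(M+M^T)/2$ for a real square matrix $M$, and call $M$ positive semidefinite (PSD) or positive definite if $M_s$ is so. For PSD $M$,
$$
\operatorname{null}(M)=\operatorname{null}(M^T)\subseteq\operatorname{null}(M_s),\qquad \operatorname{range}(M)=\operatorname{null}(M)^\perp. \tag{2}
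$$
The two blocks of a vector $u$ of length $n+m$ are $u_1$ and $u_2$. For linear functionals $f,g$ we put $(f\wedge g)(v,w)=f(v)g(w)-g(v)f(w)$. A bilinear form is *alternating* if it is skew-symmetric.

Section 2 recalls the method and collects some tools. The characterization is proved in Section 3 and specialized to saddle point matrices in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2 The MGSS iterative method

Let $\Omega=\operatorname{diag}(H,Q)$, where $H\in\mathbb R^{n\times n}$ and $Q\in\mathbb R^{m\times m}$ are SPD. The MGSS iteration for (1) is
$$
(\Omega+\mathcal A)u^{(k+1)}=(\Omega-\mathcal A)u^{(k)}+2b. \tag{3}
$$

**Definition 1.** The iteration (3) is *semi-convergent* if $\Omega+\mathcal A$ is nonsingular and the iterates converge to a solution of (1) for every $b\in\operatorname{range}(\mathcal A)$ and every $u^{(0)}$. The MGSS method is *unconditionally semi-convergent* (USC) if this holds for all real SPD $H$ and $Q$.

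**Lemma 1.** *Let $T=\Omega^{-1}\mathcal A$. The iteration (3) is semi-convergent if and only if $\operatorname{rank}T=\operatorname{rank}T^2$ and every nonzero eigenvalue of $T$ has positive real part. If $\mathcal A$ is PSD, this holds if and only if $T$ has no nonzero purely imaginary eigenvalue.*

*Proof.* If $\Omega+\mathcal A$ is singular, then $-1$ is an eigenvalue of $T$, and both sides of the first equivalence fail. Otherwise the iteration matrix is $\Gamma=(I+T)^{-1}(I-T)$. By [2], semi-convergence is equivalent to $\operatorname{rank}(I-\Gamma)=\operatorname{rank}(I-\Gamma)^2$ together with $|\lambda|<1$ for every eigenvalue $\lambda\ne1$ of $\Gamma$. Now $I-\Gamma=2(I+T)^{-1}T$, and $|1-z|<|1+z|$ exactly when $\Re z>0$. This proves the first statement.

If $\mathcal A$ is PSD, then $T$ is similar to the PSD matrix $\Omega^{-1/2}\mathcal A\Omega^{-1/2}$. Its eigenvalues have nonnegative real parts, and the rank condition follows from (2). ∎

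For real vectors, write $v\sim w$ if either $v=w=0$ or $v^Tw>0$. Clearly $v\sim Hv$ for every SPD $H$. The following standard interpolation fact is a converse.

**Lemma 2.** *If $v\sim w$, $v'\sim w'$ and $v^Tw'=v'^Tw=0$, then some real SPD matrix $H$ satisfies $Hv=w$ and $Hv'=w'$. The choice $v'=w'=0$ is allowed.*

*Proof.* Form $X=(v,v')$ and $Y=(w,w')$, and delete the zero columns. If none remain, take $H=I$. Otherwise $X^TY$ is diagonal with positive diagonal entries. Put
$$
H=Y(X^TY)^{-1}Y^T+\big(I-X(X^TX)^{-1}X^T\big).
$$
Then $HX=Y$, and both summands are symmetric PSD. If $z^THz=0$, then $z=Xc$ for some $c$ and $Y^TXc=0$, so $z=0$. ∎

**Lemma 3** (Yuan [14]). *Let $q_1,q_2$ be real quadratic forms on $\mathbb R^N$ with $\max\{q_1(u),q_2(u)\}\ge0$ for all $u$. Then $\theta q_1+(1-\theta)q_2\ge0$ on $\mathbb R^N$ for some $\theta\in[0,1]$.*

## 3 Semi-convergence of the MGSS iterative method

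For $\tau>0$, put $\mathcal A_\tau=\operatorname{diag}(I,\tau I)\mathcal A$.

**Theorem 1.** *If the MGSS method for (1) is USC, then $B=0$, or $C=0$, or $\mathcal A_\tau$ is PSD for some $\tau>0$.*

*Proof.* For $u=(x;y)$, let $q_j(u)=u_j^T(\mathcal Au)_j$, that is,
$$
q_1(u)=x^TAx+y^TBx,\qquad q_2(u)=y^TDy-y^TCx.
$$
Suppose that both values are negative at some $u$. Lemma 2, applied in each block, gives $\Omega$ with $\Omega u=-\mathcal Au$. Then $\Omega+\mathcal A$ is singular, which is excluded.

By Lemma 3, therefore, $\theta q_1+(1-\theta)q_2\ge0$ for some $\theta\in[0,1]$. If $\theta=1$, then $B=0$, because $q_1$ is affine in $y$. Likewise $\theta=0$ gives $C=0$. Otherwise take $\tau=(1-\theta)/\theta$. ∎

We first settle the triangular case. Say that a real square matrix $M$ has *property* (P) if $M$ is PSD and $v^TMw=0$ for all $v,w\in\operatorname{null}(M_s)$. The first step of the next proof is a real version, with zero eigenvalues allowed, of the classical $H$-stability criteria [5, 6, 10].

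**Theorem 2.** *If $B=0$, the MGSS method is USC if and only if $A$ and $D$ have property* (P) *and $C\operatorname{null}(A)\subseteq\operatorname{range}(D)$. If $C=0$, the same holds with the inclusion replaced by $B^T\operatorname{null}(D)\subseteq\operatorname{range}(A)$.*

*Proof.* We claim that $M$ has property (P) if and only if, for every SPD $H$, all nonzero eigenvalues of $H^{-1}M$ have positive real part.

If $v^TMv<0$ for some $v$, Lemma 2 produces the eigenvalue $-1$. So let $M$ be PSD. If $v^TMw>0$ for some $v,w\in\operatorname{null}(M_s)$, Lemma 2 gives $H$ with $Hv=Mw$ and $Hw=-Mv$. Then $M(v+iw)=iH(v+iw)$. Conversely, let $Mz=i\omega Hz$ with real $\omega\ne0$ and $z=v+iw\ne0$. The real part of $z^*Mz=i\omega z^*Hz$ gives $v,w\in\operatorname{null}(M_s)$, and the imaginary part gives $v^TMw\ne0$. The claim follows.

Let $B=0$. Then $T$ is block triangular, with diagonal blocks $H^{-1}A$ and $Q^{-1}D$. So the eigenvalue condition of Lemma 1 holds for all shifts exactly when $A$ and $D$ have property (P). In that case the algebraic multiplicity of the eigenvalue zero of $T$ is $\dim\operatorname{null}(A)+\dim\operatorname{null}(D)$, by (2). Its geometric multiplicity is
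$$
\dim\{x\in\operatorname{null}(A):Cx\in\operatorname{range}(D)\}+\dim\operatorname{null}(D).
$$
These agree exactly when the stated inclusion holds. For $C=0$, interchange the blocks. ∎

The remaining case requires some facts about bilinear forms. All spaces below are real and finite dimensional.

**Definition 2.** Two bilinear forms $\chi_1,\chi_2$ are *opposed* on $X\times Y$ if $\theta\chi_1+(1-\theta)\chi_2$ vanishes on $X\times Y$ for some $\theta\in[0,1]$.

**Lemma 4.** *Let $\chi_1,\chi_2$ be bilinear forms on $X\times Y$.*

(a) *Suppose that $\chi_1\ne0$, that $\chi_1(v,\cdot),\chi_2(v,\cdot)$ are linearly dependent for every $v$, and that $\chi_1(\cdot,w),\chi_2(\cdot,w)$ are linearly dependent for every $w$. Then $\chi_2=c\chi_1$ for a constant $c$.*

(b) *The forms are opposed if and only if there is no pair $(v,w)$ at which both are positive.*

*Proof.* (a) On the dense set $G=\{\chi_1\neq0\}$, the ratio $\chi_2/\chi_1$ does not change when only one argument changes. Given $(v,w),(v',w')\in G$, there is $w''$ with $(v,w''),(v',w'')\in G$. Hence the ratio is constant.

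(b) Opposed forms are never both positive. Conversely, suppose that there is no such pair. We may assume $\chi_1\ne0$. Two independent functionals are simultaneously positive somewhere, so (a) applies, and necessarily $c\le0$. ∎

Let $\sigma$ be a symmetric bilinear form on a space $V$, let $q(v)=\sigma(v,v)$, and let $\psi_1,\psi_2$ be alternating forms on $V$. Call a pair $(v,w)$ *critical* if
$$
q(v)=q(w)=0,\qquad \min\{\psi_1(v,w),\psi_2(v,w)\}>|\sigma(v,w)|. \tag{4}
$$
We shall show that critical pairs are absent exactly when at least one of the following conditions holds.

* **(I)** The forms $\psi_1,\psi_2$ are opposed on $Z\times Z$, where $Z$ is the span of the zeros of $q$.
* **(II)** For some functionals $f,g$ and numbers $\theta\in[0,1]$, $|\mu|\le\frac12$,
$$
q=fg,\qquad \theta\psi_1+(1-\theta)\psi_2=\mu\, f\wedge g.
$$
* **(III)** For some functionals $f_1,g_1,f_2,g_2$, not necessarily independent,
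$$
q=f_1g_2-f_2g_1,\qquad \psi_1=\sum_{i=1}^2a_i\,f_i\wedge g_i,\qquad \psi_2=-\sum_{i=1}^2c_i\,f_i\wedge g_i,
$$
where $a_i,c_i\ge0$ and $(a_1c_2-a_2c_1)^2\le(a_1+c_1)(a_2+c_2)$.

We use the classical determinant models for quadratic forms in dimensions three and four. Let $\mathbb S$ be the space of real symmetric $2\times2$ matrices. The form $\det$ has signature $(1,2)$ on $\mathbb S$ and $(2,2)$ on $\mathbb R^{2\times2}$. Let $\delta$ be the symmetric bilinear form with $\delta(U,U)=\det U$. Put $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$ and $[s,s']=s^TJs'$ for $s,s'\in\mathbb R^2$. For $K\in\mathbb S$, define
$$
\psi_K(U,U')=\operatorname{tr}(KUJU'^T),\qquad \tilde\psi_K(U,U')=\psi_K(U^T,U'^T).
$$
These forms are alternating, since $UJU^T=(\det U)J$. At the pair $(st^T,s't'^T)$ we have
$$
\delta=\tfrac12[s,s'][t,t'],\qquad \psi_K=[t,t']\,s^TKs',\qquad \tilde\psi_K=[s,s']\,t^TKt'. \tag{5}
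$$
By (5) and a dimension count, every alternating form on $\mathbb S$ is uniquely of the form $\psi_K$. Likewise, every alternating form on $\mathbb R^{2\times2}$ is uniquely of the form $\psi_K+\tilde\psi_{K'}$; for uniqueness, put $s'=s$ and then $t'=t$.

**Lemma 5.** *Let $V=\mathbb S$ or $V=\mathbb R^{2\times2}$, $q=\pm\det$ and $\psi_j=\psi_{K_j}$. Suppose that there is no critical pair.*

(a) *If one of $K_1,K_2$ is indefinite, then the other is a nonpositive multiple of it.*

(b) *If $\psi_1,\psi_2$ are not opposed on $V\times V$, then* (III) *holds.*

*Proof.* We first show that
$$
\min_{j=1,2}s^TK_js'\le\tfrac12|[s,s']|\qquad\text{for all }s,s'\in\mathbb R^2. \tag{6}
$$
If this fails, we may perturb and, if necessary, interchange $s,s'$ so that $[s,s']>0$. Then $(ss^T,s's'^T)$ is critical by (5), a contradiction. Taking $s'=\pm s$ in (6) gives
$$
(s^TK_1s)(s^TK_2s)\le0\qquad\text{for all }s. \tag{7}
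$$

(a) An indefinite binary quadratic form changes sign across each of its two zero lines. By (7), the other form vanishes on both lines. It is therefore a multiple of the first, and the factor is nonpositive.

(b) By (a) and (7), the matrices $K_1,K_2$ are nonzero, semidefinite of opposite signs, and linearly independent. They have no common null vector, since otherwise they would be proportional. Thus $K_1-K_2$ is definite, and there are $\varepsilon=\pm1$ and $G$ with $|\det G|=1$ such that
$$
G^TK_1G=\varepsilon\operatorname{diag}(a_1,a_2),\qquad G^TK_2G=-\varepsilon\operatorname{diag}(c_1,c_2).
$$
Here $a_i,c_i\ge0$, $a_i+c_i>0$ and $d=a_1c_2-a_2c_1\ne0$. Put
$$
z_1=\frac{a_2+c_2}{d},\qquad z_2=-\frac{a_1+c_1}{d},\qquad s_i=\sqrt{|z_i|},\qquad s_i'=\frac{z_i}{s_i}.
$$
At the pair $(Gs,\varepsilon Gs')$, both numbers on the left of (6) equal $1$, and the right side is $\sqrt{-z_1z_2}$. Hence $d^2\le(a_1+c_1)(a_2+c_2)$.

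Let $(f_i(U),\varepsilon g_i(U))$ be the $i$th row of $G^{-1}U$. Then $\psi_1,\psi_2$ are as in (III), and $q=\pm(f_1g_2-f_2g_1)$. Changing the signs of both $f_1$ and $g_1$, if necessary, corrects the sign of $q$. ∎

**Lemma 6.** *There is no critical pair for $(\sigma,\psi_1,\psi_2)$ if and only if* (I), (II) *or* (III) *holds.*

*Proof. Sufficiency.* Let $q(v)=q(w)=0$. Evaluate all forms at $(v,w)$, and put $p=\min\{\psi_1,\psi_2\}$. We must show that $p\le|\sigma|$.

Under (I), $p\le0$. Under (II), one of $f(v)g(w)$ and $g(v)f(w)$ is zero. Thus $|f\wedge g|=2|\sigma|$ and $p\le\mu f\wedge g\le|\sigma|$.

Under (III), the matrix with rows $(f_i,g_i)$ is singular at $v$ and at $w$. Write its two values as $st^T$ and $s't'^T$. Then $z_i:=f_i\wedge g_i=[t,t']s_is_i'$, and (5) gives
$$
\sigma^2+z_1z_2=\tfrac14[t,t']^2(s_1s_2'+s_2s_1')^2\ge0.
$$
Suppose that $p>0$, and let $d=a_1c_2-a_2c_1$. Then
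$$
dz_1=c_2\psi_1+a_2\psi_2\ge p(a_2+c_2),\qquad -dz_2=c_1\psi_1+a_1\psi_2\ge p(a_1+c_1).
$$
If $d=0$, all four coefficients vanish, contradicting $p>0$. So $d\ne0$, and $d^2\sigma^2\ge-d^2z_1z_2\ge p^2d^2$, as required.

*Necessity.* Suppose that there is no critical pair, and let $R=\{r:\sigma(r,\cdot)=0\}$. If $q$ is semidefinite, its zero set is $R$, and Lemma 4(b) gives (I).

Now let $q$ be indefinite. A diagonalization of $q$ shows that its zeros outside $R$ span $V$. We may assume that (I) fails, so $\psi_1,\psi_2$ are not opposed on $V\times V$. In particular, both are nonzero.

*Case 1: $\operatorname{rank}q=2$.* Write $q=fg$ with $f,g$ independent. Every $w\in V$ is a sum $w'+w''$ with $f(w')=g(w'')=0$. For $r\in R$ and $\lambda\in\mathbb R$, the vectors $w'+\lambda r$ and $w''-\lambda r$ are zeros of $q$. The value of $\sigma$ on this pair does not depend on $\lambda$, whereas
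$$
\psi_j(w'+\lambda r,w''-\lambda r)=\psi_j(w',w'')+\lambda\psi_j(r,w).
$$
Hence $\psi_1(r,w)$ and $\psi_2(r,w)$ cannot both be positive. By Lemma 4(b), the forms are opposed on $R\times V$.

Choose $e,e'$ with $f(e)=g(e')=1$ and $g(e)=f(e')=0$. Then $\sigma(e,e')=\frac12$ and $(f\wedge g)(e,e')=1$. An alternating form that vanishes on $R\times V$ is a multiple of $f\wedge g$.

Suppose that both $\psi_j$ vanish on $R\times V$, so that $\psi_j=\mu_jf\wedge g$. The pairs $(e,\pm e')$ are not critical, so $\min\mu_j\le\frac12$ and $\max\mu_j\ge-\frac12$. Some convex combination of $\mu_1,\mu_2$ therefore lies in $[-\frac12,\frac12]$, which is (II).

Otherwise, $\theta\psi_1+(1-\theta)\psi_2=\mu f\wedge g$ for some $\theta\in[0,1]$ and $\mu$, while $\psi_1-\psi_2$ does not vanish on $R\times V$. The function
$$
(r,r')\mapsto(\psi_1-\psi_2)(e+r,e'+r')
$$
on $R\times R$ is then nonconstant and affine in each variable, so it has a zero. At the corresponding pair, $\psi_1=\psi_2=\mu$ and $\sigma=\frac12$. Since the pairs $(e+r,\pm(e'+r'))$ are not critical, $|\mu|\le\frac12$. Again (II) holds.

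*Case 2: $\operatorname{rank}q\ge3$.* We begin with a claim.

*Claim. Let $j\in\{1,2\}$. If $q(v)=0$, $v\notin R$ and $\psi_j(v,\cdot)\ne0$, then $q$ vanishes on*
$$
L=\{w:\sigma(v,w)=\psi_j(v,w)=0\}.
$$

By symmetry take $j=1$, and suppose that $w\in L$ has $q(w)\ne0$. Choose $z$ with $\sigma(v,z)\ne0$ and $\psi_1(v,z)\ne0$. The Gram determinant of $\sigma$ at $v,w,z$ is $-\sigma(v,z)^2q(w)\ne0$. So $q$ is nondegenerate and indefinite on the three-dimensional space $E=\operatorname{span}\{v,w,z\}$.

Identify $E$ with $\mathbb S$ so that $q=\pm\det$, and write $\psi_i=\psi_{K_i}$ on $E$. Then $v=\pm ss^T$. Since $\sigma(v,w)=0$ and $q(w)\ne0$, we have $w=ss'^T+s's^T$ with $[s,s']\ne0$. By (5), $\psi_1(v,w)=0$ gives $s^TK_1s=0$. On the other hand, $\psi_1(v,z)\ne0$ gives $K_1s\ne0$. Hence $\det K_1<0$.

By Gram–Schmidt orthogonalization with respect to $\sigma$, the identification can be chosen continuously for triples $(v',w',z')$ near $(v,w,z)$. The inequality $\det K_1<0$ persists for these triples. By Lemma 5(a), $\psi_2$ is a nonpositive multiple of $\psi_1$ on the span of each of them. Consequently the polynomial
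$$
\psi_1(v',w')\psi_2(v',z')-\psi_1(v',z')\psi_2(v',w')
$$
vanishes on an open subset of $V^3$, and hence identically. The forms are alternating, so Lemma 4(a) applies and gives $\psi_2=c\psi_1$ on $V$. Restriction to $E$ shows that $c\le0$. The forms are thus opposed, a contradiction. This proves the claim.

Fix $j$. A vector $v$ as in the claim exists, because $\psi_j\ne0$ and the zeros of $q$ outside $R$ span $V$. A subspace on which $q$ is definite meets $L$ trivially, so both indices of inertia of $q$ are at most $\operatorname{codim}L\le2$. As $\operatorname{rank}q\ge3$, one of them equals $2$. Hence every subspace on which $q$ vanishes has codimension at least $2$. Since $q$ vanishes on $L+R$, we obtain $\operatorname{codim}L=2$ and $R\subseteq L$.

Thus $\psi_j(v,R)=0$ for every zero $v\notin R$ of $q$; this is trivial when $\psi_j(v,\cdot)=0$. It follows that both $\psi_j$ vanish on $V\times R$. Passing to $V/R$, we may assume $R=0$. If $\dim V=3$, Lemma 5(b) gives (III).

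Otherwise $q$ has signature $(2,2)$. Take $V=\mathbb R^{2\times2}$ and $q=\det$, and write $\psi_j=\psi_K+\tilde\psi_{K'}$. By (5), the only planes of singular matrices through $v=st^T\ne0$ are $\{st'^T:t'\in\mathbb R^2\}$ and $\{s't^T:s'\in\mathbb R^2\}$. The claim shows that $\psi_j(v,\cdot)$ vanishes on one of them. Therefore
$$
(s^TKs)(t^TK't)=0\qquad\text{for all }s,t,
$$
and so $K=0$ or $K'=0$.

Suppose that one of $\psi_1,\psi_2$ is of the type $\psi_K$ and the other of the type $\tilde\psi_{K'}$. Both are nonzero, so there are $s,t,s'',t''$ with
$$
[t,t'']\,s^TKs>0,\qquad [s,s'']\,t^TK't>0.
$$
At the pair $\big(st^T,(s+\epsilon s'')(t+\epsilon t'')^T\big)$, both alternating forms are positive multiples of $\epsilon$ up to $O(\epsilon^2)$, whereas $\sigma=O(\epsilon^2)$. This pair is critical for small $\epsilon>0$, a contradiction.

Hence, after transposing the matrices if necessary, $\psi_j=\psi_{K_j}$ for both $j$. Lemma 5(b) gives (III). ∎

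We return to the MGSS method. Suppose that $\mathcal A_\tau$ is PSD, and put
$$
\mathcal V=\operatorname{null}(\mathcal A_\tau+\mathcal A_\tau^T),\qquad \varphi_j(v,w)=v_j^T(\mathcal A_\tau w)_j\quad(v,w\in\mathcal V).
$$
The form $\varphi=\varphi_1+\varphi_2$ is alternating on $\mathcal V$. Hence there are a unique symmetric form $\sigma$ and unique alternating forms $\psi_1,\psi_2$ on $\mathcal V$ with
$$
\varphi_1=\psi_1+\sigma,\qquad \varphi_2=\psi_2-\sigma. \tag{8}
$$
As before, $q(v)=\sigma(v,v)$. For $j=1,2$, let
$$
\mathcal U_j=\{v\in\mathcal V:v_j=0\},\qquad \mathcal W_j=\{v\in\mathcal V:(\mathcal Av)_j=0\}.
$$

**Theorem 3.** *Let $\tau>0$ be any number for which $\mathcal A_\tau$ is PSD. The MGSS method for (1) is USC if and only if the following three conditions hold.*

* **(C1)** *The forms $\varphi_1,\varphi_2$ are opposed on $\mathcal W_j\times\mathcal U_j$ for each $j=1,2$.*
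* **(C2)** *The form $\varphi$ vanishes on $(\mathcal U_j\cap\mathcal W_k)\times(\mathcal U_k\cap\mathcal W_j)$ for all $j,k\in\{1,2\}$.*
* **(C3)** *The forms in (8) satisfy* (I), (II) *or* (III) *on $\mathcal V$.*

*Proof.* Replacing $\mathcal A$ by $\mathcal A_\tau$ and $Q$ by $\tau Q$ leaves $T$ unchanged, so we may take $\tau=1$. Call a nonzero pair $(v,w)\in\mathcal V\times\mathcal V$ an *obstruction* if
$$
q(v)=q(w)=0,\qquad v_j\sim(\mathcal Aw)_j,\qquad w_j\sim-(\mathcal Av)_j\qquad(j=1,2). \tag{9}
$$
We first show that the method is USC exactly when there is no obstruction.

Suppose that it is not USC. By Lemma 1, $\mathcal Au=i\omega\Omega u$ for some $\Omega$, some $u\ne0$ and some real $\omega\ne0$. After conjugating and rescaling $\Omega$, we may assume $\omega=1$. Multiply $u$ by a unimodular number so that $u_1^THu_1$, taken without conjugation, is real. Write $u=v+iw$. Then $v_1^THw_1=0$ and
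$$
\mathcal Aw=\Omega v,\qquad \mathcal Av=-\Omega w. \tag{10}
$$
Since $\Re(u^*\mathcal Au)=0$, both $v$ and $w$ lie in $\mathcal V$. Moreover, $q(v)=-v_1^THw_1=0$ and $q(w)=w_1^THv_1=0$. So $(v,w)$ is an obstruction.

Conversely, an obstruction has $\varphi_j(v,v)=\varphi_j(w,w)=0$ by (8). Lemma 2, applied in each block, gives $\Omega$ satisfying (10). Then $i$ is an eigenvalue of $T$.

It remains to classify the obstructions. If one vector of an obstruction is nonzero, then (9) gives $\varphi(v,w)=-\varphi(w,v)>0$. Hence both are nonzero, and each has at most one zero block. Also, $(w,-v)$ is an obstruction whenever $(v,w)$ is.

*No zero block.* The four relations $\sim$ in (9) say that the numbers
$$
\varphi_1(v,w),\quad-\varphi_1(w,v),\quad\varphi_2(v,w),\quad-\varphi_2(w,v)
$$
are positive. By (8), these are the values of $\psi_1\pm\sigma$ and $\psi_2\mp\sigma$ at $(v,w)$. Obstructions of this kind are therefore exactly the critical pairs. By Lemma 6, they exist if and only if (C3) fails.

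*One zero block.* We may assume that it is $v_j$. Then $v\in\mathcal U_j$, $w\in\mathcal W_j$, and $\varphi_1(w,v),\varphi_2(w,v)<0$. So (C1) fails.

Conversely, if (C1) fails, Lemma 4(b) and a change of sign give $v,w$ with these properties. Then $\varphi_j(v,v)=\varphi_j(w,w)=0$, so $q(v)=q(w)=0$. Both relations for the blocks of $w$ hold, and $v_j=(\mathcal Aw)_j=0$. Finally,
$$
\varphi_{3-j}(v,w)=\varphi(v,w)=-\varphi(w,v)>0.
$$
Thus $(v,w)$ is an obstruction.

*Two zero blocks.* Let $v_j=0$ and $w_k=0$. Then $v\in\mathcal U_j\cap\mathcal W_k$, $w\in\mathcal U_k\cap\mathcal W_j$ and $\varphi(v,w)>0$. So (C2) fails.

Conversely, if (C2) fails, there is a pair with these properties. Each vector has a zero block, so $q(v)=q(w)=0$. In the relations for $v_j$ and $w_k$, both sides are zero. The other two relations hold because
$$
\varphi_{3-j}(v,w)=-\varphi_{3-k}(w,v)=\varphi(v,w)>0.
$$
So $(v,w)$ is an obstruction, and the proof is complete. ∎

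Theorems 1–3 together cover every real matrix (1). An obstruction consists of two independent vectors, so (C1)–(C3) hold automatically when $\dim\mathcal V\le1$.

By Lemma 1, a nonsingular $\mathcal A$ has the USC property exactly when all eigenvalues of $\Omega^{-1}\mathcal A$ lie in the open right half-plane for every $\Omega$. Up to the sign convention, this is $H(\alpha)$-stability [7] for the two-block partition. The three theorems therefore characterize that class as well.

## 4 Application to saddle point matrices

We begin with a positive definite (1,1)-block.

**Corollary 1.** *Let $A$ be positive definite, $C=B$, and $D$ arbitrary. The MGSS method is USC if and only if $D$ is PSD and*
$$
y^TDy'=0\qquad\text{for all }y,y'\in\operatorname{null}(D_s)\cap\operatorname{null}(B^T).
$$

*Proof.* By Theorems 1 and 2, the USC property forces both diagonal blocks to be PSD. So assume that $D$ is PSD, and take $\tau=1$. Then $\mathcal V=\mathcal U_1=\{0\}\times\operatorname{null}(D_s)$, $\mathcal U_2=\{0\}$ and $\varphi_1=0$. Conditions (C1) and (I) hold with $\theta=1$. Only the case $j=k=1$ of (C2) is nontrivial, and it is the stated condition. ∎

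The case $D=0$ is the semi-convergence theorem of [11]. The condition $\operatorname{null}(D_s)\subseteq\operatorname{null}(D)$ of [9] is also covered. Next we remove the hypothesis on $A$.

**Theorem 4.** *Let $C=B$, let $D$ be symmetric, and let $A$ be arbitrary. Put $X=\operatorname{null}(A_s)$, $X_0=X\cap\operatorname{null}(B)$ and $Y=\operatorname{null}(D)$. Let $\rho$ be the rank of the bilinear form $y^TBx$ on $Y\times X$. The MGSS method is USC if and only if $A$ and $D$ are PSD, $B\operatorname{null}(A)\subseteq\operatorname{range}(D)$, and one of the following holds:*

(a) *$\rho=0$, and $x^TAx'=0$ for all $x,x'\in X_0$;*

(b) *$\rho=1$, and $x^TAx'=0$ for all $x\in X_0$, $x'\in X$.*

*Proof.* As before, we may assume that $A$ and $D$ are PSD and take $\tau=1$. Then $\mathcal V=X\times Y$. At $v=(x;y)$ and $w=(x';y')$,
$$
\varphi_1=x^TAx'+y'^TBx,\qquad \varphi_2=-y^TBx',\qquad q(v)=y^TBx.
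$$
Moreover, $\mathcal U_1=\{0\}\times Y$, $\mathcal U_2=X\times\{0\}$ and $\mathcal W_2=X_0\times Y$.

*Condition* (C1). On $\mathcal W_1\times\mathcal U_1$ we have $\varphi_2=0$. On $\mathcal W_2\times\mathcal U_2$ the two forms are $x^TAx'$ and $-y^TBx'$, where $x\in X_0$ and $y\in Y$ vary independently. They are opposed exactly when one of them is zero. So (C1) says that $\rho=0$ or that $x^TAx'$ vanishes on $X_0\times X$.

*Condition* (C2). It is automatic for $j=k=1$. For $j=k=2$ it says that $x^TAx'$ vanishes on $X_0\times X_0$. For $j\ne k$ the two spaces are $\{0\}\times Y$ and $\operatorname{null}(A)\times\{0\}$. The condition is then $B\operatorname{null}(A)\subseteq Y^\perp=\operatorname{range}(D)$.

*Condition* (C3). If $\rho\le1$, write $y^TBx=f(x)g(y)$. Then $q=fg$ and $\psi_2=\frac12f\wedge g$, so (II) holds. If $\rho\ge2$, choose $x^{(1)},x^{(2)}\in X$ and $y^{(1)},y^{(2)}\in Y$ so that the matrix with entries $(y^{(i)})^TBx^{(k)}$ is the identity. The vectors
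$$
v=(x^{(1)};-\lambda y^{(2)}),\qquad w=(x^{(2)};\lambda y^{(1)})
$$
are zeros of $q$. At this pair, $\sigma=0$, $\psi_2=\lambda$ and $\psi_1=\lambda+(x^{(1)})^TAx^{(2)}$. It is critical for large $\lambda$. So (C3) is equivalent to $\rho\le1$.

The assertion now follows from Theorem 3. ∎

**Corollary 2.** *Let $D=0$, and let $A,B,C$ be arbitrary. The MGSS method is USC if and only if $A$ has property* (P), *$\operatorname{null}(A)\subseteq\operatorname{null}(B)\cap\operatorname{null}(C)$, and one of the following holds:*

(a) *$B=0$ or $C=0$;*

(b) *$C=cB$ for some $c>0$, and $\dim\big(B\operatorname{null}(A_s)\big)\le1$.*

*Proof.* If $B=0$ or $C=0$, use Theorem 2 and (2). Otherwise Theorem 1 requires that $x^TAx+y^T(B-\tau C)x\ge0$ for all $x,y$ and some $\tau>0$. This forces $B=\tau C$.

Under this condition, apply Theorem 4 to $\mathcal A_\tau$. Here $\rho=\dim BX$. If $\rho=0$, then $X_0=X$. If $\rho=1$, then $X_0$ is a hyperplane in $X$, and an alternating form that vanishes on $X_0\times X$ vanishes on $X\times X$. In both cases the condition on $A$ is property (P). ∎

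## 5 Examples

The following examples are verified exactly.

**Example 1.** Let
$$
A=\begin{pmatrix}0&1\\-1&1\end{pmatrix},\qquad B=C=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad D=0.
$$
This problem is singular, and $A$ is not positive definite, so [9] and [11] do not apply. Since $A$ is nonsingular and PSD, with $\operatorname{null}(A_s)=\operatorname{span}\{e_1\}$, Corollary 2 shows that the method is USC.

The example also shows that the restriction to real shifts matters. For the Hermitian positive definite matrices $H=\begin{pmatrix}1&-i\\i&2\end{pmatrix}$ and $Q=I$, the vector $u=(e_1;ie_1)$ satisfies $\mathcal Au=i\Omega u$.

**Example 2.** Let $A=B=I_2$, $C=\operatorname{diag}(1,2)$ and $D=0$. For $H=\alpha I$ and $Q=\beta I$, the eigenvalues of $T$ are the roots of $\alpha\beta\lambda^2-\beta\lambda+k=0$, $k=1,2$. So the GSS method converges for all $\alpha,\beta>0$. By Corollary 2, however, the MGSS method fails for some $H,Q$.

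**Example 3.** Let $n=m$, let $\Sigma$ be symmetric, and let $S_1,S_2$ be skew-symmetric. The matrix
$$
\mathcal A=\begin{pmatrix}I+S_1&\Sigma-I\\-\Sigma-I&I+S_2\end{pmatrix}
$$
is PSD, with $\mathcal V=\{(\xi;\xi):\xi\in\mathbb R^n\}$ and $\mathcal U_1=\mathcal U_2=\{0\}$. So (C1) and (C2) hold. The forms $\sigma,\psi_1,\psi_2$ have the matrices $\Sigma,S_1,S_2$. Thus every triple considered in Lemma 6 arises from a system (1).

Take $n=4$ and $\eta>0$, and choose
$$
q=\xi_1\xi_4-\xi_2\xi_3,\qquad \psi_1=\eta\,\xi_1\wedge\xi_2,\qquad \psi_2=-\eta\,\xi_3\wedge\xi_4.
$$
Conditions (I) and (II) fail. Condition (III) holds for $\eta\le1$, with $a_1=c_2=\eta$ and $a_2=c_1=0$. For $\eta>1$, the vectors $(1,0,1,0)^T$ and $(0,1,0,-1)^T$ form a critical pair. Hence the method is USC exactly when $\eta\le1$, although the symmetric part of $\mathcal A$ does not depend on $\eta$. In particular, (III) cannot be omitted from Theorem 3.

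**Example 4.** Theorem 1 does not extend to three blocks. This is shown by a known example from the theory of $D$-stability, the irreducible matrix
$$
M=\begin{pmatrix}1&0&-50\\1&1&0\\1&1&1\end{pmatrix}.
$$
For $d_i>0$, the characteristic polynomial of $\operatorname{diag}(d_1,d_2,d_3)M$ is
$$
\lambda^3-(d_1+d_2+d_3)\lambda^2+(d_1d_2+d_2d_3+51d_1d_3)\lambda-d_1d_2d_3.
$$
Its roots have positive real parts by the Routh–Hurwitz criterion. So the iteration converges for every positive diagonal shift.

Suppose that $\operatorname{diag}(t_1,t_2,t_3)M$ were PSD for some $t_i>0$. The principal minors of order two of its symmetric part would give $t_3\le4t_2\le16t_1$ and $(50t_1-t_3)^2\le4t_1t_3$. These inequalities are incompatible.

## 6 Conclusion

We have characterized the real two-by-two block matrices for which the MGSS method is semi-convergent for all real block diagonal SPD shifts. Apart from the block triangular case, the matrix must be positive semidefinite after one row scaling. The answer is then decided by three conditions on the null space of the symmetric part of the scaled matrix. For standard saddle point problems, this replaces the positive definiteness assumed in [11] by an exact condition. The examples show that the criterion changes if the shifts are restricted to scalar blocks or allowed to be complex, and that the scaling condition is not necessary for three blocks.

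## References

[1] Z.-Z. Bai, J.-F. Yin and Y.-F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, *J. Comput. Math.* 24 (2006), 539–552.

[2] A. Berman and R.J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[3] Y. Cao, J. Du and Q. Niu, Shift-splitting preconditioners for saddle point problems, *J. Comput. Appl. Math.* 272 (2014), 239–250.

[4] Y. Cao and S.-X. Miao, On semi-convergence of the generalized shift-splitting iteration method for singular nonsymmetric saddle point problems, *Comput. Math. Appl.* 71 (2016), 1503–1511.

[5] D. Carlson, A new criterion for $H$-stability of complex matrices, *Linear Algebra Appl.* 1 (1968), 59–64.

[6] D. Carlson and H. Schneider, Inertia theorems for matrices: the semidefinite case, *J. Math. Anal. Appl.* 6 (1963), 430–446.

[7] D. Hershkowitz and N. Mashal, $P^\alpha$-matrices and Lyapunov scalar stability, *Electron. J. Linear Algebra* 4 (1998), 39–47.

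[8] O.Y. Kushel, Unifying matrix stability concepts with a view to applications, *SIAM Rev.* 61 (2019), 643–729.

[9] M. Masoudi and D.K. Salkuyeh, Semi-convergence of the EPSS method for singular generalized saddle point problems, arXiv:1911.10757.

[10] A. Ostrowski and H. Schneider, Some theorems on the inertia of general matrices, *J. Math. Anal. Appl.* 4 (1962), 72–84.

[11] D.K. Salkuyeh and M. Rahimian, A modification of the generalized shift-splitting method for singular saddle point problems, *Comput. Math. Appl.* 74 (2017), 2940–2949; arXiv:1605.05818.

[12] Q.-Q. Shen and Q. Shi, Generalized shift-splitting preconditioners for nonsingular and singular generalized saddle point problems, *Comput. Math. Appl.* 72 (2016), 632–641.

[13] S.-L. Wu and D.K. Salkuyeh, A shift-splitting preconditioner for asymmetric saddle point problems, arXiv:2005.00195.

[14] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Programming* 47 (1990), 53–63.
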